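\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algpseudocode,hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Complexity of Strong Stationarity for Upper-$\mathcal C^2$ Functions on Arbitrary Closed Sets}
\author{Claude}
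\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a local minimizer of an upper-$\mathcal C^2$ function over a closed set, every negative subgradient is a proximal normal. Projected subgradient methods guarantee this for one subgradient only. We determine, for each closed set, how many oracle calls it takes to reach the stronger condition approximately. The answer is the number of vertices needed to approximate certain convex sets attached to the feasible set. It is exact up to polynomial factors and a constant rescaling of one accuracy parameter. The upper bound is attained by a deterministic projected subgradient method, and the lower bound holds for all randomized methods whose output is no worse than their starting point. We show that the cost is polynomial for sparse vectors, matrices of bounded rank, tensors of bounded tree rank and complementarity constraints. For the semidefinite cone, the elliptope, and even positive semidefinite matrices of rank at most one, it is exponential.
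\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:problem}
 \min_{x\in D}\varphi(x),
\end{equation}
where $D$ is a nonempty closed subset of an $n$-dimensional Euclidean space $\X$ and $\varphi$ is upper-$\mathcal C^2$. Locally, such a function is the sum of a quadratic and a concave function, so each of its subgradients yields a quadratic majorant \cite{ACPT,RW}. The model covers nonsmooth objectives combined with sparsity, rank, complementarity or semidefinite constraints.

For objectives with a locally Lipschitz gradient, Olikier and Waldspurger \cite{OW} proved that the projected gradient method accumulates at proximally stationary points, whatever the set $D$ is. Kanzow, Kr\"uger and Lehmann \cite{KKL} extended the method to \eqref{eq:problem}. Their accumulation points satisfy $0\in\partial\varphi(x)+N_D^P(x)$, where $N_D^P$ is the proximal normal cone. They also showed that local minimizers satisfy the inclusion
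\begin{equation}\label{eq:strong}
 -\partial\varphi(x)\subseteq N_D^P(x),
\end{equation}
which we call \emph{strong stationarity}. The first condition allows feasible descent directions, while \eqref{eq:strong} excludes them. Methods with such stronger guarantees are left to future work in \cite{KKL}.

For convex $D$, condition \eqref{eq:strong} is the directional stationarity of difference-of-convex (DC) programming. Pang, Razaviyayn and Alvarado \cite{PRA} reach it in the limit when the subtracted function is a finite maximum. Feng and Yuan \cite{FY} do so by linearizing at perturbed points. Le Thi, Huynh and Pham Dinh \cite{LHP} remove the finite structure, and Greenstein and Hallak \cite{GH1} show that one random trial point per iteration suffices asymptotically. The finite-time guarantees closest to ours place restrictions on the geometry. Beck and Hallak \cite{BH1,BH2} treat polyhedra by searching along generators of the cone of feasible directions. Greenstein and Hallak \cite{GH2} treat convex sets, either for directions at a positive angle from the boundary of that cone or under curvature bounds. On the negative side, getting near an approximately stationary point can require exponentially many calls for Lipschitz and for general DC functions \cite{KS,TS}.

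We ask on which sets $D$, convex or not, strong stationarity can be reached at polynomial cost. To this end, we use an approximate version of \eqref{eq:strong} that is preserved under limits. It has a tolerance $\eps$ and a parameter $\theta$ that plays the role of a relative stepsize. Let $Q_D(\theta)$ be the number of oracle calls that the best randomized method needs to find such a point without exceeding the initial function value, and let $\Delta$ bound the initial optimality gap. We introduce a geometric quantity $\nu_D$, the \emph{frame number}, and prove for every closed set that
\[
 \frac{\nu_D(\theta/17)}{2n\ln(25\Delta/\eps)}\;\le\;Q_D(\theta)\;\le\;2\big(\nu_D(8\theta)+1\big)\frac{\Delta}{\eps}.
\]
Thus the cost is polynomial precisely when the frame number is. For smooth objectives, in contrast, about $\Delta/\eps$ calls suffice on every closed set.

Our second contribution is to settle the question for the types of constraints used in \cite{KKL}. Sparse vectors, matrices of bounded rank and all tree tensor formats belong to a class that we call ruled sets. For these, we obtain a polynomial method that accesses $D$ only through projections. For matrices of bounded rank, and hence for Robust PCA, we attain the best possible order of $\theta$ up to a logarithm. To our knowledge, these are the first polynomial bounds for strong stationarity of nonsmooth objectives on such sets. Requiring the matrices to be positive semidefinite makes the cost exponential, and the same happens on the elliptope of the MAXCUT relaxation. This contrast persists under the usual notion of near-approximate Bouligand stationarity.

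Section~\ref{sec:background} defines the stationarity concept and the oracle model. Section~\ref{sec:method} presents the method, and Section~\ref{sec:lower} proves the lower bound. Ruled sets are treated in Section~\ref{sec:ruled}, and Section~\ref{sec:applications} contains three applications. Section~\ref{sec:final} lists some open points.

Notation: We write $\B$ for the closed unit ball and $\Pi_D$ for the set-valued projection onto $D$. A vector $v$ belongs to $N_D^P(x)$ if $x\in\Pi_D(x+\tau v)$ for some $\tau>0$. Matrices and tensors carry the Frobenius norm $\|\cdot\|$. The nuclear norm is $\|\cdot\|_*$, and $\circ$ is the entrywise product. By $\partial\varphi$ we denote the Clarke subdifferential, which contains the limiting one.

\section{Background Material}\label{sec:background}

Throughout, $\kappa>0$ and $0<\eps\le\Delta$ are fixed. We denote by $\F(\kappa,\Delta)$ the class of pairs $(\varphi,x^0)$ such that $x^0\in D$, $\varphi:\X\to\R$,
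\[
 \varphi-\kappa\|\cdot\|^2\text{ is concave},\qquad \varphi(x^0)-\inf_\X\varphi\le\Delta .
\]
For such a function, $w\in\partial\varphi(z)$ holds if and only if
\[
 q(u):=\varphi(z)+\ip{w}{u-z}+\kappa\|u-z\|^2\ge\varphi(u)\quad\text{for all }u\in\X.
\]
We call $q$ a \emph{majorant at $z$}. Its minimizers over $D$ form the set $\Pi_D(z-\frac1{2\kappa}w)$. Expanding $q$ around another point $x$ gives
\begin{equation}\label{eq:expand}
 q(u)=\varphi(x)+t-\ip{v}{u-x}+\kappa\|u-x\|^2,
\end{equation}
with $t=q(x)-\varphi(x)\ge0$ and $v=-\nabla q(x)$.

The global constant is no restriction if $D$ is compact. Indeed, an upper-$\mathcal C^2$ function on $\X$ satisfies the majorant inequality with a single $\kappa$ on any closed ball \cite[Lemma~2.3]{KKL}. The infimum of these quadratics over the points $z$ of the ball is bounded below, agrees with $\varphi$ on the ball, and belongs to our class.

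\begin{definition}\label{def:stat}
Let $\theta\in(0,1]$. A point $x\in D$ is \emph{$(\theta,\eps)$-stationary} if
\[
 \varphi\big(x+\theta(y-x)\big)\ge\varphi(x)-\kappa\|y-x\|^2-\eps\qquad\text{for all }y\in D.
\]
We use the same definition for $\eps=0$.
\end{definition}

\begin{proposition}\label{prop:stat}
Let $(\varphi,x^0)\in\F(\kappa,\Delta)$.
\begin{itemize}
\item[(a)] Every local minimizer of \eqref{eq:problem} is $(\theta,0)$-stationary for all small $\theta$.
\item[(b)] If $\eps_k\to0$, every accumulation point of a sequence of $(\theta,\eps_k)$-stationary points is $(\theta,0)$-stationary.
\item[(c)] Let $x$ be $(\theta,\eps)$-stationary and $\tau=\theta/(8\kappa)$. Then $\|y-x\|^2\le\eps/(2\kappa)$ for all $w\in\partial\varphi(x)$ and all $y\in\Pi_D(x-\tau w)$. In particular, $(\theta,0)$-stationary points satisfy \eqref{eq:strong}.
\item[(d)] If $\nabla\varphi$ exists and is $2\kappa$-Lipschitz, and $\theta\le\frac12$, then one of the first $\lfloor\Delta/\eps\rfloor+1$ projected gradient iterates with stepsize $1/(2\kappa)$ is $(\theta,\eps)$-stationary.
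\end{itemize}
\end{proposition}

\begin{proof}
Write $d=y-x$. (a) Since $\varphi$ is bounded below, a local minimizer $x$ satisfies $\varphi(y)\ge\varphi(x)-C\|d\|^2$ on $D$ for some $C\ge0$. Concavity of $\varphi-\kappa\|\cdot\|^2$ gives $\varphi(x+\theta d)\ge\varphi(x)-\theta(C+\kappa)\|d\|^2$.

(b) This follows from continuity of $\varphi$.

(c) The majorant at $x$ yields $\theta\ip wd\ge-2\kappa\|d\|^2-\eps$. Comparing the projection $y$ with $x$ gives $2\tau\ip wd\le-\|d\|^2$, that is, $\theta\ip wd\le-4\kappa\|d\|^2$. Hence $2\kappa\|d\|^2\le\eps$.

(d) At one of these iterates $x$, the next step lowers $\varphi$ by at most $\eps$. Then $\ip{\nabla\varphi(x)}d+\kappa\|d\|^2\ge-\eps$ for all $y\in D$. Therefore $\varphi(x+\theta d)\ge\varphi(x)-\theta\eps-\kappa(\theta+\theta^2)\|d\|^2$.
\end{proof}

By (c), the stopping test of \cite{KKL} is passed by all subgradients at once. That test alone would not be a suitable definition, because it lacks property (b). For example, the gradients of $\varphi(x)=x^2+\min\{x,0\}$ at the points $1/k$ tend to zero, but the limit has a descent direction. A similar effect occurs for smooth functions under rank constraints \cite{LKB}.

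We will also use the \emph{slope}
\[
 |\nabla\varphi|_D(x):=\limsup_{D\ni y\to x,\ y\neq x}\frac{\max\{\varphi(x)-\varphi(y),0\}}{\|y-x\|},
\]
which is set to zero at isolated points. It vanishes exactly at the Bouligand stationary points.

We next describe the oracle model. A call at $z\in\X$ returns $\varphi(z)$ and one element of $\partial\varphi(z)$, selected by the oracle. A method knows $D$, $x^0$ and all parameters. It may use randomness and unlimited computation. We define $Q_D(\theta)$ as the least $N$ for which some method with at most $N$ calls returns, with probability at least $2/3$, a $(\theta,\eps)$-stationary point $\hat x$ with $\varphi(\hat x)\le\varphi(x^0)$. This is required for every instance in $\F(\kappa,\Delta)$ and every selection of subgradients.

Finally, we recall two elementary facts. First, every subset of a ball of radius $R$ contains an $r$-net with at most $(1+2R/r)^n$ points. Second, if $\xi$ is uniformly distributed on $\{\pm1\}^k$, then
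\begin{equation}\label{eq:mgf}
 \E e^{\ip a\xi}\le e^{\|a\|^2/2},\qquad \E e^{\xi^TZ\xi/4}\le\sqrt2\quad\text{for }Z\succeq0,\ \tr Z\le1 .
\end{equation}
For the second bound, Jensen's inequality reduces the claim to $Z=aa^T$ with $\|a\|\le1$. With an independent standard normal variable $G$, the expectation then equals $\E e^{G\ip a\xi/\sqrt2}\le\E e^{G^2/4}=\sqrt2$.

\section{Projected Subgradient Method with Probing}\label{sec:method}

Our method evaluates $\varphi$ at finitely many probing points around the iterate. If one of the values is low enough, it takes a projected subgradient step from that probing point. The first part resembles the polling of direct search \cite{KLT} and of \cite{BH1,BH2}, and the second resembles the perturbed linearization of \cite{FY}. The main issue is where to probe when $D$ is nonconvex. We use averages of feasible points with a small second moment. For $x\in D$ and $\delta>0$, let
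\[
 K(x,\delta):=\operatorname{cl}\Big\{\sum_i\lambda_i(y_i-x)\ \Big|\ y_i\in D,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\|y_i-x\|^2\le\delta^2\Big\},
\]
where the sums are finite. This is a compact convex set with $0\in K(x,\delta)\subseteq\delta\B$. We denote its support function by $h_{x,\delta}$, and write $K$ and $h$ if $x$ and $\delta$ are clear. For convex $D$, we have $K=(D-x)\cap\delta\B$. In general, distant points of $D$ contribute as well.

\begin{lemma}\label{lem:K}
Let $x\in D$ and $\delta>0$.
\begin{itemize}
\item[(a)] For $y\in D$, the vector $s(y):=(y-x)/\max\{1,\|y-x\|^2/\delta^2\}$ lies in $K$.
\item[(b)] If $\beta\ge0$ and $\ip v{y-x}\le\alpha+\beta\|y-x\|^2$ for all $y\in D$, then $h(v)\le\alpha+\beta\delta^2$.
\item[(c)] If $\delta'\ge\delta$, then $K(x,\delta')\subseteq(\delta'/\delta)^2K(x,\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) and (c), scale down the weights and put the remaining weight on $x$. For (b), average the inequality and pass to the closure.
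\end{proof}

Set $\delta_0:=\sqrt{\eps/\kappa}$ and $\rho:=\sqrt{\Delta/\kappa}$. With a radius $\delta\in[\delta_0,\rho]$ we always associate the number $\zeta:=\delta^2/\rho\le\delta$.

\begin{definition}\label{def:frame}
Let $\gamma\in(0,1]$. A finite set $S\subseteq K(x,\delta)$ is a \emph{$\gamma$-frame at $(x,\delta)$} if
\[
 \gamma K(x,\delta)\subseteq\conv(S\cup\zeta\B).
\]
The \emph{frame number} $\nu_D(\gamma)$ is the supremum, over $x\in D$ and $\delta\in[\delta_0,\rho]$, of the least cardinality of a $\gamma$-frame at $(x,\delta)$.
\end{definition}

Apart from $\gamma$, the frame number depends only on $D$ and the two lengths $\delta_0$ and $\rho$. In terms of support functions, the frame condition reads
\begin{equation}\label{eq:frame}
 \gamma h(v)\le\max\Big\{\max_{s\in S}\ip vs,\ \zeta\|v\|\Big\}\qquad\text{for all }v\in\X.
\end{equation}
Any $\zeta$-net of $K$ is a $\frac12$-frame. Hence $\nu_D(\gamma)$ is finite for every closed set and every $\gamma\le\frac12$.

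\begin{algorithm}[Projected Subgradient Method with Probing]\label{alg}\leavevmode
\begin{algorithmic}[1]
\Require $(\varphi,x^0)\in\F(\kappa,\Delta)$, $\eps\in(0,\Delta]$, $\theta\in(0,\frac18]$.
\State Set $k:=0$ and $j:=0$.
\While{$2^j\eps\le\Delta$}
 \State Set $\delta:=2^{j/2}\delta_0$ and choose an $8\theta$-frame $S$ at $(x^k,\delta)$.
 \If{$\varphi(x^k+s)\le\varphi(x^k)-2\kappa\delta^2$ for some $s\in S$}
  \State Set $z^k:=x^k+s$ and take any $w^k\in\partial\varphi(z^k)$.
  \State Choose $x^{k+1}\in\Pi_D(z^k-\frac1{2\kappa}w^k)$. Set $k:=k+1$ and $j:=0$.
 \Else
  \State Set $j:=j+1$.
 \EndIf
\EndWhile
\State Return $x^k$.
\end{algorithmic}
\end{algorithm}

The probing point $z^k$ may be infeasible. Our first result bounds the price of returning to $D$.

\begin{lemma}\label{lem:step}
Let $z\in x+K(x,\delta)$, $w\in\partial\varphi(z)$ and $x^+\in\Pi_D(z-\frac1{2\kappa}w)$. Then $\varphi(x^+)\le\varphi(z)+\kappa\delta^2$.
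\end{lemma}

\begin{proof}
Write the corresponding majorant $q$ at $z$ as in \eqref{eq:expand}. Since $x^+$ minimizes $q$ on $D$, we have $\ip v{y-x}\le q(x)-q(x^+)+\kappa\|y-x\|^2$ for all $y\in D$. Lemma~\ref{lem:K}(b) gives $\ip v{z-x}\le q(x)-q(x^+)+\kappa\delta^2$. Consequently,
\[
 \varphi(x^+)\le q(x^+)\le q(x)-\ip v{z-x}+\kappa\delta^2\le q(z)+\kappa\delta^2=\varphi(z)+\kappa\delta^2.\qedhere
\]
\end{proof}

The second result shows that the frames detect every violation of stationarity.

\begin{lemma}\label{lem:detect}
Let $\theta\le\frac18$. Suppose that $x\in D$ satisfies $\varphi(x)\le\varphi(x^0)$ and is not $(\theta,\eps)$-stationary. Then there are a vector $v$ and an integer $j\ge0$ with $2^j\eps\le\Delta$ such that, for $\delta=2^{j/2}\delta_0$,
\begin{itemize}
\item[(a)] $8\theta h(v)>\zeta\|v\|$;
\item[(b)] every $s\in K$ with $\ip vs\ge8\theta h(v)$ satisfies $\varphi(x+s)\le\varphi(x)-2\kappa\delta^2$.
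\end{itemize}
\end{lemma}

\begin{proof}
Let $y\in D$ violate Definition~\ref{def:stat}. Put $d=y-x$, and write a majorant $q$ at $x+\theta d$ as in \eqref{eq:expand}. With $E:=t+\eps+\kappa\|d\|^2$, the violation implies $\theta\ip vd>E$. Hence
\[
 \varphi(x)-\Delta\le q(y)<\varphi(x)+E-E/\theta\le\varphi(x)-7E,
\]
so $7E<\Delta$. Let $j\ge0$ be minimal with $2^j\eps\ge E$. As $E\ge\eps$, we obtain
\[
 E\le\kappa\delta^2=2^j\eps<2E<\Delta .
\]
In particular, $\|d\|\le\delta$. Thus $d\in K$ and $8\theta h(v)>8E>4\kappa\delta^2$.

On the other hand, $\min_\X q=\varphi(x)+t-\|v\|^2/(4\kappa)$ is at least $\varphi(x)-\Delta$. This gives $\|v\|^2\le8\kappa\Delta$ and therefore $\zeta\|v\|\le3\kappa\delta^2$, which proves (a). For $s$ as in (b), we use $t\le\kappa\delta^2$ and $\|s\|\le\delta$ to get
\[
 \varphi(x+s)\le q(x+s)\le\varphi(x)+\kappa\delta^2-4\kappa\delta^2+\kappa\delta^2.\qedhere
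\]
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} takes at most $\Delta/\eps$ projected subgradient steps and uses at most $2\Delta/\eps$ frames. It returns a $(\theta,\eps)$-stationary point whose value is at most $\varphi(x^0)$. If each frame has at most $\nu$ elements, it makes at most $2(\nu+1)\Delta/\eps$ oracle calls.
\end{theorem}

\begin{proof}
Suppose that the step from $x^k$ is taken at index $j$. Then $j+1$ frames were used at $x^k$, and Lemma~\ref{lem:step} gives
\[
 \varphi(x^k)-\varphi(x^{k+1})\ge\kappa\delta^2=2^j\eps\ge(j+1)\eps .
\]
Summing over $k$ shows that there are at most $\Delta/\eps$ steps, and that they use at most $\Delta/\eps$ frames in total. The last iterate uses $\lfloor\log_2(\Delta/\eps)\rfloor+1\le\Delta/\eps$ further frames. If it were not $(\theta,\eps)$-stationary, then \eqref{eq:frame} and Lemma~\ref{lem:detect} would provide a successful probe. Besides the probing points, only the iterates are evaluated, and there are at most $2\Delta/\eps$ of them.
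\end{proof}

One can restart the method from its output with $\eps$ halved, and repeat this indefinitely. By Proposition~\ref{prop:stat}, every accumulation point of the outputs satisfies \eqref{eq:strong}. With $\theta=\frac1{16}$, this works on every closed set.

\section{A Lower Bound for Every Feasible Set}\label{sec:lower}

We now show that every successful method implicitly constructs a frame. Hiding an affine piece from the oracle goes back to Nemirovski and Yudin \cite{NY}, and B\'ar\'any and F\"uredi \cite{BF} derived oracle lower bounds from inscribed polytopes. The new ingredient is a family of instances adapted to an arbitrary set $D$.

Fix $x\in D$ and $\delta\in[\delta_0,\rho]$. We translate $D$ so that $x=0$. Dividing $\varphi$, $\Delta$ and $\eps$ by $\kappa$ does not change $\delta_0$ or $\rho$, so we may also assume $\kappa=1$. Let $g$ be the gauge function of $\conv(K\cup\zeta\B)$. For $\|u\|\le1/\zeta$, define
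\[
 \varphi_u(z):=\|z\|^2-\delta^2\max\Big\{0,\ \tfrac12g(z)-1,\ \tfrac12\ip uz-1\Big\}.
\]
We say that $z$ \emph{reveals} $u$ if $z\ne0$ and $\ip uz\ge g(z)$.

\begin{lemma}\label{lem:hard}
The following statements hold.
\begin{itemize}
\item[(a)] $(\varphi_u,0)\in\F(1,\Delta)$.
\item[(b)] If $z$ does not reveal $u$, then $\varphi_u=\varphi_0$ on a neighborhood of $z$.
\item[(c)] The origin is the unique minimizer of $\varphi_0$ on $D$.
\item[(d)] If $\theta h(u)>8$, the origin is not $(\theta,\eps)$-stationary for $\varphi_u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The maximum is convex, and $\varphi_u(0)=0$. Both $g(z)$ and $\ip uz$ are at most $\|z\|/\zeta$. Hence $\varphi_u(z)\ge\|z\|^2-\frac\rho2\|z\|\ge-\Delta/16$.

(b) The third term in the maximum is strictly below the first one if $z=0$, and strictly below the second one otherwise.

(c) For $y\in D$, Lemma~\ref{lem:K}(a) gives $g(y)\le\max\{1,\|y\|^2/\delta^2\}$. Thus $\varphi_0(y)\ge\frac12\|y\|^2$.

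(d) Suppose that the origin is $(\theta,\eps)$-stationary. Since $\eps\le\delta^2$, all $y\in D$ satisfy
\[
 -\|y\|^2-\delta^2\le\varphi_u(\theta y)\le\|y\|^2+\delta^2-\tfrac12\delta^2\theta\ip uy .
\]
This means $\theta\ip uy\le4+4\|y\|^2/\delta^2$, and Lemma~\ref{lem:K}(b) yields $\theta h(u)\le8$.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
For every nonempty closed set $D\subseteq\X$ and every $\theta\in(0,\frac18]$,
\[
 \frac{\nu_D(\theta/17)}{2n\ln(25\Delta/\eps)}\;\le\;Q_D(\theta)\;\le\;2\big(\nu_D(8\theta)+1\big)\frac{\Delta}{\eps}.
\]
The lower bound remains true if a call at $z$ returns the entire germ of $\varphi$ at $z$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, consider a successful method with at most $N$ calls. Fix $(x,\delta)$ as above and put $L:=n\ln(25\Delta/\eps)>3$. It suffices to find a $\theta/17$-frame at $(x,\delta)$ with at most $2LN$ elements.

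Let $\|u\|\le1/\zeta$ and $\theta h(u)>8$. Run the method from the origin on $\varphi_0$ and on $\varphi_u$ with the same random seed. By Lemma~\ref{lem:hard}(b), the oracles can give identical answers as long as no query reveals $u$. By (c), the first run returns the origin with probability at least $2/3$. By (d), the second run does so with probability at most $1/3$. Hence, with probability at least $1/3$, the run on $\varphi_0$ queries a point that reveals $u$.

Let $U$ be a $\frac1{2\delta}$-net of $\zeta^{-1}\B$ with $|U|\le(1+4\rho/\delta)^n\le e^{L/2}$. Perform $\lfloor2L\rfloor$ independent runs on $\varphi_0$. Since $(2/3)^{\lfloor2L\rfloor}e^{L/2}<1$, there is an outcome in which every $u\in U$ with $\theta h(u)>8$ is revealed by some query. For each nonzero query $z$ of this outcome, write $z/g(z)$ as a convex combination of a point $s_z\in K$ and a point of $\zeta\B$. Let $S$ be the set of all $s_z$, so that $|S|\le2LN$. Let $h_P$ be the support function of $P:=\conv(S\cup\zeta\B)$. Since $P$ contains all the points $z/g(z)$,
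\begin{equation}\label{eq:revealed}
 u\in U,\quad\theta h(u)>8\qquad\Longrightarrow\qquad h_P(u)\ge1 .
\end{equation}

Suppose that $S$ is not a $\theta/17$-frame. Scaling a vector that violates \eqref{eq:frame}, we find $v$ with
\[
 h_P(v)<\tfrac12<\tfrac{\theta}{17}h(v).
\]
Then $\|v\|\le1/\zeta$, so $\|u-v\|\le\frac1{2\delta}$ for some $u\in U$. Both $P$ and $K$ lie in $\delta\B$. Therefore $h_P(u)<1$ and $\theta h(u)>\frac{17}2-\frac\theta2\ge8$. This contradicts \eqref{eq:revealed}.
\end{proof}

In particular, Algorithm~\ref{alg} with smallest frames and parameter $\theta/136$ makes at most
\[
 \big(4n\ln(25\Delta/\eps)\,Q_D(\theta)+2\big)\frac\Delta\eps
\]
calls. In this sense, it is optimal up to a polynomial factor on each individual feasible set.

\section{Ruled Sets}\label{sec:ruled}

Theorem~\ref{thm:main} reduces our question to geometry. We now identify a property that makes frames small and computable from projections. The resulting bounds hold uniformly, including near the singular points of $D$.

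\begin{definition}
Let $c\ge1$. The set $D$ is \emph{$c$-ruled} if any $x,y\in D$ are joined by a polygonal path of length at most $c\|x-y\|$, each edge of which lies on a full line contained in $D$.
\end{definition}

The tensor part of the next proof uses the successive projections of the hierarchical singular value decomposition \cite{Gra}. Short paths between matrices of bounded rank were constructed in \cite{KPR}. For us, it matters that the edges extend to lines in $D$.

\begin{proposition}\label{prop:ruled}
The following sets are ruled.
\begin{itemize}
\item[(a)] The vectors with at most $r$ nonzero entries form a $\sqrt2$-ruled set.
\item[(b)] Let $\mathcal T$ be a family of nonempty proper subsets of $\{1,\dots,d\}$, any two of which are nested or disjoint. Denote by $x^{(\alpha)}$ the matricization of $x\in\R^{n_1\times\dots\times n_d}$ with row modes $\alpha$. Then
\[
 D=\{x\mid\rank x^{(\alpha)}\le r_\alpha\text{ for all }\alpha\in\mathcal T\}
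\]
is $\sqrt{|\mathcal T|+1}$-ruled. This includes matrices of bounded rank, with $c=\sqrt2$, and the Tucker, tensor train and hierarchical formats.
\item[(c)] A finite product of $c_i$-ruled sets is $(\sum_ic_i^2)^{1/2}$-ruled.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Pass from $x$ to its restriction to the support of $y$, and then to $y$. The two edges are orthogonal, and each lies in a coordinate subspace contained in $D$.

(b) Let $P_\alpha$ be the orthogonal projector that acts on the modes in $\alpha$ by projecting onto the column space of $y^{(\alpha)}$. Then $P_\alpha y=y$, and every tensor in the range of $P_\alpha$ satisfies the constraint for $\alpha$. If $\beta\subset\alpha$, each column of $y^{(\alpha)}$ is fixed by the action of $P_\beta$. Thus the range of $P_\alpha$ lies in that of $P_\beta$. Projectors for disjoint sets act on different modes. Hence all the projectors commute.

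List $\mathcal T$ as $\alpha_1,\dots,\alpha_m$ in order of nondecreasing cardinality. Put $x_0=x$, $x_i=P_{\alpha_i}x_{i-1}$ and $x_{m+1}=y$. Assume that $x_{i-1}\in D$ and consider the line of points
\[
 \big(I-t(I-P_{\alpha_i})\big)x_{i-1},\qquad t\in\R,
\]
which contains $x_{i-1}$ and $x_i$. If $\beta\in\mathcal T$ is a proper subset of $\alpha_i$, this line lies in the range of $P_\beta$. For any other $\beta\in\mathcal T$, the operator multiplies $x_{i-1}^{(\beta)}$ from the left or from the right, so the rank does not increase. Thus the line lies in $D$. The line through $x_m$ and $y$ lies in the ranges of all projectors and hence in $D$.

The edge vectors of this path are $(I-P_{\alpha_i})P_{\alpha_{i-1}}\cdots P_{\alpha_1}(y-x)$ for $i\le m$, and $P_{\alpha_m}\cdots P_{\alpha_1}(y-x)$. They are mutually orthogonal, so the Cauchy--Schwarz inequality gives the length bound.

(c) Move one factor at a time and use the Cauchy--Schwarz inequality.
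\end{proof}

The key property of ruled sets is the following estimate, which is proved like a Harnack inequality along the path.

\begin{lemma}\label{lem:harnack}
Let $D$ be $c$-ruled and $x\in D$.
\begin{itemize}
\item[(a)] If $y\in D$, $\delta>0$ and $\delta\ge2c\|y-x\|$, then
\[
 |\ip v{y-x}|\le\frac{6c\|y-x\|}\delta\,h_{x,\delta}(v)\qquad\text{for all }v\in\X.
\]
\item[(b)] $-K(x,\delta)\subseteq15c^2K(x,\delta)$ for all $\delta>0$.
\item[(c)] If $x$ is $(\theta,\eps)$-stationary and $\Lambda:=72c^2\kappa/\theta^2$, then
\begin{equation}\label{eq:prox}
 \varphi(y)\ge\varphi(x)-\Lambda\|y-x\|^2-\eps\qquad\text{for all }y\in D.
\end{equation}
Moreover, some $x'\in D$ satisfies $\|x'-x\|\le\sqrt{\eps/\Lambda}$ and $|\nabla\varphi|_D(x')\le4\sqrt{\Lambda\eps}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let the path have vertices $x=x_0,\dots,x_m=y$, edge lengths $\ell_i$ and unit directions $d_i$. Put $f:=\ip v{\cdot-x}$ and $H:=h_{x,\delta}(v)$. Since $\sum_i\ell_i\le\delta/2$, the points $x_i\pm\frac\delta2d_i$ lie in $D$ within distance $\delta$ of $x$. Thus $f\le H$ at both of them, which gives
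\[
 |f(x_{i+1})-f(x_i)|\le\frac{2\ell_i}\delta\big(H-f(x_i)\big).
\]
By induction, $H-f(x_i)\le H\prod_{j<i}(1+2\ell_j/\delta)\le eH\le3H$. Summing the displayed inequalities proves (a).

(b) For $y\in D$, apply (a) with the radius $\delta'=\max\{\delta,2c\|y-x\|\}$. Together with Lemma~\ref{lem:K}(c), this gives
\[
 \ip{-v}{y-x}\le3h_{x,\delta'}(v)\le3\big(1+4c^2\|y-x\|^2/\delta^2\big)h_{x,\delta}(v).
\]
By Lemma~\ref{lem:K}(b), $h_{x,\delta}(-v)\le15c^2h_{x,\delta}(v)$ for all $v$.

(c) Let $y\in D\setminus\{x\}$, and write a majorant $q$ at $y$ as in \eqref{eq:expand}. Stationarity and $q\ge\varphi$ imply
\[
 \theta\ip v{y'-x}\le t+\eps+2\kappa\|y'-x\|^2\qquad\text{for all }y'\in D.
\]
Take $\delta=6c\|y-x\|/\theta$. Then (a) and Lemma~\ref{lem:K}(b) give
\[
 \ip v{y-x}\le\theta h_{x,\delta}(v)\le t+\eps+\Lambda\|y-x\|^2.
\]
Since $\varphi(y)=q(y)$, this proves \eqref{eq:prox}. Now let $x'$ minimize $\varphi+2\Lambda\|\cdot-x\|^2$ over $D$. Comparing $x'$ with $x$ and using \eqref{eq:prox} yields $\Lambda\|x'-x\|^2\le\eps$. By minimality, the slope at $x'$ is at most $4\Lambda\|x'-x\|$.
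\end{proof}

Part (b) says that $K$ is almost symmetric. This allows us to build frames with the barycentric spanner algorithm of Awerbuch and Kleinberg \cite{AK}, once we observe that projections onto $D$ approximately maximize linear functions over $K$.

\begin{lemma}\label{lem:spanner}
Let $\delta\in[\delta_0,\rho]$, and assume that $-K\subseteq aK$ for a given $a\ge1$. Then a $\frac1{8an}$-frame at $(x,\delta)$ with at most $2n$ elements can be computed using $O(n^2\log^2(2\rho/\delta))$ projections onto $D$ and $O(n\log(2\rho/\delta))$ inversions of $n\times n$ matrices.
\end{lemma}

\begin{proof}
For a unit vector $v$, choose $y_\tau\in\Pi_D(x+\tau v)$ for $\tau=2^i\delta$, $0\le i\le\lceil\log_2(\rho/\delta)\rceil$. Let $C(v)$ consist of $\zeta v$ and the vectors $s(y_\tau)\in K$ from Lemma~\ref{lem:K}(a). We claim that
\begin{equation}\label{eq:lmo}
 \max_{s\in C(v)}\ip vs\ge\tfrac14h(v).
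\end{equation}
This is clear if $H:=h(v)\le\zeta$. Otherwise $\delta^2/H\in[\delta,\rho]$, so one of the values $\tau$ lies in $[\delta^2/H,2\delta^2/H]$. The point $y_\tau$ maximizes $\ip v{y-x}-\frac1{2\tau}\|y-x\|^2$ over $D$. By Lemma~\ref{lem:K}(b), the maximum is at least $H-\frac{\delta^2}{2\tau}\ge\frac H2$. Hence
\[
 \ip v{y_\tau-x}\ge\frac H2+\frac H4\,\frac{\|y_\tau-x\|^2}{\delta^2},
\]
and \eqref{eq:lmo} follows.

Start with an orthogonal basis $b_1,\dots,b_n$ of vectors of length $\zeta$. Let $b_1^*,\dots,b_n^*$ denote the dual of the current basis. As long as there are an index $i$ and a vector $s\in C(\pm b_i^*/\|b_i^*\|)$ with $|\ip{b_i^*}s|\ge2$, replace $b_i$ by $s$. Each replacement at least doubles $|\det(b_1,\dots,b_n)|$. This quantity starts at $\zeta^n$ and never exceeds $\delta^n$. So there are at most $n\log_2(\rho/\delta)$ replacements, which gives the operation counts.

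At termination, \eqref{eq:lmo} shows that $h(\pm b_i^*)\le8$ for all $i$. Therefore $K\subseteq8n\conv\{\pm b_1,\dots,\pm b_n\}$. Let $S$ contain $b_i$ and $-b_i/a$ for each $i$ with $\|b_i\|>\zeta$. Then $S\subseteq K$, and $\conv(S\cup\zeta\B)$ contains all the vectors $\pm b_i/a$.
\end{proof}

\begin{theorem}\label{thm:ruled}
Let $D$ be closed and $c$-ruled, and let $\theta=1/(960c^2n)$. Then Algorithm~\ref{alg} can be implemented with at most $(4n+2)\Delta/\eps$ oracle calls and
\[
 O\Big(n^2\,\frac\Delta\eps\,\log^2\frac{2\Delta}\eps\Big)
\]
projections, and with no other access to $D$. Its output is $(\theta,\eps)$-stationary and satisfies \eqref{eq:prox} with $\Lambda=O(c^6n^2\kappa)$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:spanner} with $a=15c^2$, as permitted by Lemma~\ref{lem:harnack}(b). Then apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:harnack}(c).
\end{proof}

As $\eps\to0$, the accumulation points of the outputs satisfy \eqref{eq:prox} with $\eps=0$. Zero is then a proximal subgradient of the sum of $\varphi$ and the indicator function of $D$. This is P-stationarity, the strongest concept considered in \cite{KKL}.

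\section{Applications}\label{sec:applications}

We now consider the three types of constraints from the experiments in \cite{KKL}.

\subsection{Complementarity constraints}

The complementarity set contains no line, so it is not ruled. Its frames can be written down directly.

\begin{proposition}
Let $D=C^m$ with $C=\{(a,b)\in\R^2\mid a,b\ge0,\ ab=0\}$. Then $\nu_D(\frac1{6m})\le3m$, and hence $Q_D(\frac1{48m})\le(6m+2)\Delta/\eps$.
\end{proposition}

\begin{proof}
First let $m=1$. By symmetry, we may assume $x=(\alpha,0)$. If $\alpha\le\delta/2$, then $K\subseteq[-\alpha,\delta]\times[0,\delta]$. The points $(\delta,0)$, $(-\alpha,0)$ and $(-\alpha,\delta/2)$ lie in $K$, and their convex hull contains this rectangle scaled by $\frac14$.

If $\alpha>\delta/2$, put $\beta=\delta^2/(4\alpha)<\delta/2$. The second coordinate of any $y\in C$ is at most $\|y-x\|^2/(2\alpha)$, so $K\subseteq[-\delta,\delta]\times[0,2\beta]$. The points $(\pm\delta/2,0)$ lie in $K$. So does $(-\beta,\beta)$, by giving weight $\beta/\alpha$ to $(0,\alpha)$ and the rest to $x$. The convex hull of these three points contains $(0,\beta/2)$, and hence the rectangle scaled by $\frac16$.

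For general $m$, let $K_i$ be the set $K$ of the $i$-th factor, embedded in $\R^{2m}$. Then $K_i\subseteq K\subseteq K_1+\dots+K_m\subseteq m\conv(\bigcup_iK_i)$. So the union of the $m$ triples is a $\frac1{6m}$-frame.
\end{proof}

\subsection{Semidefinite constraints and MAXCUT}

Here we argue directly. This removes the requirement $\varphi(\hat x)\le\varphi(x^0)$ and also covers the slope. We consider the following two settings in the space of symmetric $m\times m$ matrices:
\begin{itemize}
\item[(i)] $D=\{W\succeq0\mid\rank W\le r\}$ with $1\le r\le m$, and $(\mu,\eta,\omega)=(1,1,\frac1{32})$;
\item[(ii)] $D=\{W\succeq0\mid W_{ii}=1\text{ for all }i\}$, and $(\mu,\eta,\omega)=(m,\frac1{3m},\frac1{192m^2})$.
\end{itemize}

\begin{theorem}\label{thm:psd}
Let $m\ge6$. In either setting, a randomized method needs at least $\frac13e^{(m-1)/32}-1$ oracle calls to accomplish either of the following tasks with probability $2/3$ on all of $\F(1,3m)$:
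\begin{itemize}
\item[(a)] return a $(\theta,\eps)$-stationary point, where $\theta\in(0,1]$ and $0<\eps\le\theta^3/(40\mu^2)$;
\item[(b)] return a point within distance $\omega$ of some $x\in D$ with $|\nabla\varphi|_D(x)<\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Geometry.} In setting (ii), translate $D$ by $-\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. In both settings, $D$ is then star-shaped about the origin. We claim that there is a nonexpansive linear map $\A$ onto the symmetric $k\times k$ matrices, with $k\in\{m-1,m\}$, such that
\begin{equation}\label{eq:sharp}
 \A x\succeq0\quad\text{and}\quad\|x\|\le\mu\tr\A x\qquad\text{for all }x\in D,
\end{equation}
and such that, for each unit vector $u\in\R^k$ and each $s\in(0,1]$, some $y_s\in D$ satisfies
\begin{equation}\label{eq:ys}
 \|y_s\|\le\mu s,\qquad\|\A y_s-suu^T\|_*\le s^2 .
\end{equation}
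In setting (i), take the identity and $y_s=suu^T$. In setting (ii), let $\A z=V^TzV$, where the columns of $V$ form an orthonormal basis of $\mathbf 1^\perp$. For $x=W-\mathbf 1\mathbf 1^T\in D$, we have $\A x=V^TWV\succeq0$ and $\tr\A x=\frac1m\sum_{i,j}(1-W_{ij})\ge\frac1m\|x\|$. To obtain \eqref{eq:ys}, put
\[
 p=Vu,\qquad a_i=(1-sp_i^2)^{1/2},\qquad y_s=aa^T+spp^T-\mathbf 1\mathbf 1^T\in D.
\]
Then $\|a-\mathbf 1\|\le s$, so $\|y_s\|\le(1+2\sqrt m)s\le ms$. Moreover, $\|\A y_s-suu^T\|_*=\|V^T(a-\mathbf 1)\|^2\le s^2$.

\emph{Step 2: The instances.} Let $u$ be uniformly distributed on $\{\pm k^{-1/2}\}^k$, and let $R=I-2uu^T$, which is an orthogonal matrix. Define
\[
 \psi(z)=\|z\|^2+2\tr\A z-\|\A z\|_*,\qquad q_u(z)=\|z\|^2+2\ip R{\A z},\qquad\psi_u=\min\{\psi,q_u\}.
\]
The function $\psi_u-\|\cdot\|^2$ is concave, and $\psi_u(z)\ge\|z\|^2-3\sqrt k\|z\|\ge-3m$. Thus $(\psi_u,0)\in\F(1,3m)$, and the same holds for $\psi$. By \eqref{eq:ys},
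\begin{equation}\label{eq:qys}
 q_u(y_s)\le3\mu^2s^2-2s .
\end{equation}
For $x\in D$, write $T=\tr\A x$, so that $\psi(x)=\|x\|^2+T$. Let
\[
 D_u:=\{x\in D\mid4u^T(\A x)u>\tr\A x\}.
\]
Then $\psi_u=q_u<\psi$ on $D_u$, and $\psi_u=\psi$ on $D\setminus D_u$.

\emph{Step 3: Every point as in (a) lies in $D_u$.} Suppose that $x\in D\setminus D_u$ is $(\theta,\eps)$-stationary for $\psi_u$. Put $T_0=3\eps/\theta\le\theta/(2\mu^2)$. If $T\ge T_0$, we test Definition~\ref{def:stat} with $y=(1-T_0/T)x$. By \eqref{eq:sharp}, this gives $\theta T_0\le\mu^2T_0^2+\eps\le\frac12\theta T_0+\eps$, which is false. Hence $T<T_0$.

Now we test with $y_s$. Convexity of $q_u$, the bound $q_u(x)\le\|x\|^2+2T$ and \eqref{eq:qys} give
\[
 \psi_u\big(x+\theta(y_s-x)\big)\le\psi_u(x)+T+3\mu^2s^2-2\theta s .
\]
Also, $\|y_s-x\|^2\le2\mu^2s^2+2\mu^2T^2\le2\mu^2s^2+T$. Stationarity therefore implies
\[
 2\theta s-5\mu^2s^2\le2T+\eps\le7\eps/\theta.
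\]
The choice $s=\theta/(5\mu^2)$ yields $\eps\ge\theta^3/(35\mu^2)$, a contradiction.

\emph{Step 4: If $|\nabla\psi_u|_D(x)<\eta$, then $x\in D_u$ and $T>16\omega$.} At the origin, \eqref{eq:ys} and \eqref{eq:qys} show that the slope is at least $2/\mu$. At any other point of $D\setminus D_u$, moving toward the origin gives a slope of at least $T/\|x\|\ge1/\mu$. As $\eta\le1/\mu$, we conclude that $x\in D_u$.

In setting (i), the curve $t\mapsto(I-tR)x(I-tR)$ lies in $D$. Its initial velocity $d=-(Rx+xR)$ satisfies $\|d\|\le2\|x\|$ and $\ip Rd=-2T\le-\|d\|$, and it is nonzero because $T>0$. So the slope is at least $2-2\|x\|$. This forces $T\ge\|x\|>\frac12=16\omega$.

In setting (ii), put $s=1/(3\mu^2)$ and suppose that $T\le16\omega=s/4$. Then $q_u(x)\ge-2T\ge-s/2$, while $q_u(y_s)\le-s$ and $\|y_s-x\|\le\frac54\mu s$. Since $D$ and $q_u$ are convex, the slope is at least $2/(5\mu)>\eta$, a contradiction.

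\emph{Step 5: The vector $u$ stays hidden.} We say that a symmetric matrix $Z$ \emph{exposes} $u$ if $8u^TZu>\|Z\|_*$. For fixed $Z$, this has probability at most $\sqrt2e^{-k/32}$. This is trivial for $Z=0$, and otherwise follows from Markov's inequality and \eqref{eq:mgf}, applied to $(Z^2)^{1/2}/\|Z\|_*$.

If $\A z$ does not expose $u$, the oracles for $\psi$ and $\psi_u$ can give the same answer at $z$. Indeed, for $\A z\ne0$ the functions agree near $z$. For $\A z=0$, they have the same value, and we let both oracles return $2z+\A^*I$. This is a limiting subgradient of both functions, as one sees by approaching $z$ through points at which $\A$ takes the values $tI$, $t\downarrow0$.

Fix the random seed of a method with at most $N$ calls. Its run on $\psi$ produces queries $z_1,\dots,z_N$ and an output $\hat x$, none of which depend on $u$. If no $\A z_i$ exposes $u$, its run on $\psi_u$ is the same. In that case, success in task (a) implies that $\A\hat x$ exposes $u$, by Step 3.

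For task (b), choose a matrix $Z$ of least trace among the positive semidefinite matrices within distance $\omega$ of $\A\hat x$. If there is none, the output is wrong. If the output is correct, the point $x$ from Step 4 satisfies
\[
 u^TZu\ge u^T(\A x)u-2\omega>\tfrac14T-\tfrac18T\ge\tfrac18\tr Z,
\]
so $Z$ exposes $u$. In both tasks, success thus requires one of $N+1$ fixed matrices to expose $u$. Averaging over $u$ and the seed gives $\frac23\le(N+1)\sqrt2e^{-k/32}$, and the claim follows.
\end{proof}

\subsection{Matrices of bounded rank and Robust PCA}

Let $D=\{x\in\R^{n_1\times n_2}\mid\rank x\le r\}$, where $1\le r<\min\{n_1,n_2\}$, and let $n=n_1n_2$. The Robust PCA model of \cite{KKL} minimizes a squared distance function over this set. It belongs to our class with $\kappa=1$ and any $\Delta\ge\varphi(x^0)$. Theorem~\ref{thm:ruled} applies, but explicit frames give a sharper result.

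Fix $x\in D$ and $\delta>0$. In the coordinates of a singular value decomposition, $x$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_r\ge0$, followed by zeros. Put $\beta=\delta^2/(2\sigma_r+\delta)$. Define the weight matrix $\Omega$ by $\Omega_{ij}=\beta$ if $i,j>r$, and $\Omega_{ij}=\delta$ otherwise.

\begin{lemma}\label{lem:matrix}
We have $\frac13\Omega\circ(ab^T)\in K$ whenever $\|a\|,\|b\|\le1$. Moreover, $h(v)\le\sqrt{26}\,\|\Omega\circ v\|$ for all $v$.
\end{lemma}

\begin{proof}
Split $ab^T=A_1+A_2+A_3$ into its first $r$ rows, the remaining part of its first $r$ columns, and its lower right block. Since $x+\delta A_1$ and $x+\delta A_2$ lie in $D$, we have $\delta A_1,\delta A_2\in K$. Write $A_3=a'b'^T$, where $a'$ and $b'$ arise from $a$ and $b$ by setting the first $r$ entries to zero. The matrices
\[
 y_\pm=x-\sigma_re_re_r^T+\big(\sqrt{\sigma_r}\,e_r\pm\sqrt\beta\,a'\big)\big(\sqrt{\sigma_r}\,e_r\pm\sqrt\beta\,b'\big)^T
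\]
lie in $D$ and have the average $x+\beta A_3$. They satisfy $\|y_\pm-x\|^2\le2\sigma_r\beta+\beta^2\le\delta^2$. Hence $\beta A_3\in K$, and the first claim follows by convexity.

For the second claim, partition $y\in D$ into blocks, with $y_{11}$ of size $r\times r$. We show that $\sigma_r\|y_{22}\|\le2\|y-x\|^2$. This is clear if $\|y-x\|\ge\sigma_r/2$. Otherwise $y_{11}$ has an inverse of spectral norm at most $2/\sigma_r$, and the rank constraint forces $y_{22}=y_{21}y_{11}^{-1}y_{12}$, which gives the bound. By averaging, every $s\in K$ satisfies $\sigma_r\|s_{22}\|\le2\delta^2$. Together with $\|s\|\le\delta$, this gives $\|s_{22}\|\le5\beta$. Thus $\sum_{i,j}(s_{ij}/\Omega_{ij})^2\le26$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:matrix}
On the matrices of rank at most $r$, the following statements hold.
\begin{itemize}
\item[(a)] For $\theta=1/(250\sqrt n)$, Algorithm~\ref{alg} can be implemented with at most $(4n+2)\Delta/\eps$ oracle calls and $\Delta/\eps+1$ singular value decompositions. Its output satisfies \eqref{eq:prox} with $\Lambda=O(n\kappa)$.
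\item[(b)] With random probes, the same guarantee holds with probability at least $2/3$ after $O\big(\frac\Delta\eps\log\frac{2\Delta}\eps\big)$ oracle calls, where the constant is absolute.
\item[(c)] If $17\sqrt{\eps/\Delta}<\theta\le\frac18$, then
\[
 Q_D(\theta)\ge\frac{\exp(\theta\sqrt n/25)}{3n\ln(25\Delta/\eps)}.
\]
Hence the order $n^{-1/2}$ of $\theta$ is the best possible at polynomial cost, up to a logarithmic factor.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:matrix}, the $2n$ matrices $\pm\frac13\Omega_{ij}e_ie_j^T$ lie in $K$. The largest of their inner products with $v$ is at least $\|\Omega\circ v\|/(3\sqrt n)\ge8\theta h(v)$. So they form an $8\theta$-frame, and Theorem~\ref{thm:upper} and Lemma~\ref{lem:harnack}(c) apply. Each projection also supplies a singular value decomposition of the next iterate.

(b) Let $\xi$ and $\xi'$ be independent random sign vectors, and put $s=\Omega\circ(\xi\xi'^T)/(3\sqrt n)\in K$. For fixed $v$, the random variable $Y=\xi^T(\Omega\circ v)\xi'$ is symmetric, and $\E Y^2=\|\Omega\circ v\|^2$. The elementary bound $\E\|A\xi\|^4\le3\|A\|^4$, used twice, gives $\E Y^4\le9(\E Y^2)^2$. By the Paley--Zygmund inequality, $Y\ge\frac12\|\Omega\circ v\|$ holds with probability at least $\frac1{32}$. In that event,
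\[
 \ip vs\ge\frac{h(v)}{6\sqrt{26n}}\ge8\theta h(v).
\]
Replace each frame by $\lceil32\ln(6\Delta/\eps)\rceil$ fresh samples of $s$. The counting argument of Theorem~\ref{thm:upper} only uses $S\subseteq K$, so it still applies. The vector $v$ in Lemma~\ref{lem:detect} can be fixed before the samples at the current iterate are drawn. Hence the method stops at a given nonstationary iterate with conditional probability at most $\eps/(6\Delta)$. There are at most $2\Delta/\eps$ iterates, so it fails with probability at most $\frac13$.

(c) Put $\gamma=\theta/17$, and let $S$ be a $\gamma$-frame at $(0,\delta_0)$. Every matrix $v=\xi\xi'^T/\sqrt n$ has rank one and norm one, so $\gamma h(v)=\gamma\delta_0>\zeta$. By \eqref{eq:frame}, some $s\in S$ satisfies $\xi^T(s/\delta_0)\xi'\ge\gamma\sqrt n$. For a fixed matrix $A$ with $\|A\|\le1$, however, \eqref{eq:mgf} gives
\[
 \E e^{\xi^TA\xi'/\sqrt2}\le\E e^{\|A\xi'\|^2/4}\le\sqrt2.
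\]
Markov's inequality and a union bound yield $|S|\ge2^{-1/2}\exp(\gamma\sqrt{n/2})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Final Remarks}\label{sec:final}

For smooth objectives, stationarity can be reached with a number of oracle calls that does not depend on the feasible set. For upper-$\mathcal C^2$ objectives, we have shown that the cost of strong stationarity is governed by the frame number. This separates sets that look alike to a projection method. Matrices of rank at most $r$ and positive semidefinite matrices of rank at most $r$ both have explicit projections, yet the cost is polynomial on the former and exponential on the latter.

Several points remain open. Our method uses $\kappa$ and $\Delta$, and an auto-conditioned version in the spirit of \cite{KKL} would be useful in practice. For a general set, Theorem~\ref{thm:main} counts oracle calls and does not bound the work of constructing frames. For tensors, Theorem~\ref{thm:ruled} counts exact projections, which are hard to compute in general, and we do not know whether truncations can replace them. Finally, the lower bounds concern black-box objectives. They leave room for faster methods that exploit the formula of a particular function, such as the MAXCUT penalty in \cite{KKL}.

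\begin{thebibliography}{99}\small
\bibitem{ACPT} F.~J. Arag\'on-Artacho, R. Campoy, P. P\'erez-Aros, and D. Torregrosa-Bel\'en. Nonmonotone subgradient methods based on a local descent lemma. Preprint, 2025.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.
\bibitem{BF} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.} 2 (1987), 319--326.
\bibitem{BH1} A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. \emph{SIAM J. Optim.} 30 (2020), 56--79.
\bibitem{BH2} A. Beck and N. Hallak. The regularized feasible directions method for nonconvex optimization. \emph{Oper. Res. Lett.} 50 (2022), 517--523.
\bibitem{FY} Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
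\bibitem{Gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2029--2054.
\bibitem{GH1} D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.
\bibitem{GH2} D. Greenstein and N. Hallak. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691, 2026.
\bibitem{KKL} C. Kanzow, J. Kr\"uger, and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517, 2026.
\bibitem{KPR} D. Kerner, H.~M. Pedersen, and M.~A.~S. Ruas. Lipschitz normal embeddings in the space of matrices. \emph{Math. Z.} 290 (2018), 485--507.
\bibitem{KLT} T.~G. Kolda, R.~M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Rev.} 45 (2003), 385--482.
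\bibitem{KS} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{J. Mach. Learn. Res.} 23 (2022). arXiv:2104.06763.
\bibitem{LHP} H.~A. Le Thi, V.~N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
\bibitem{LKB} E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. \emph{Math. Program.} 199 (2023), 831--864.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OW} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. \emph{SIAM J. Optim.} 35 (2025). arXiv:2403.02530.
\bibitem{PRA} J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.} 42 (2017), 95--118.
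\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{TS} L. Tian and A.~M.-C. So. On the hardness of computing near-approximate stationary points of Clarke regular nonsmooth nonconvex problems and certain DC programs. ICML Workshop on Beyond First-Order Methods in ML Systems, 2021.
\end{thebibliography}

\end{document}
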